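# Power-law limit distributions of Kesten's stochastic approximation algorithm in the multidimensional case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kesten's algorithm shortens its step when two consecutive measurements have a negative scalar product. Cruz proved asymptotic normality for a generalization of it in which the step rule is differentiable.

We show that differentiability cannot simply be dropped. We give examples in the plane with Kesten's rule, a linear field and bounded independent noise, in which all of Cruz's other hypotheses hold. In them, $\sqrt t\,(x_t-x^*)$ converges to a law with a power tail of any prescribed index in $(0,\infty)$.

More generally, take an almost surely convergent algorithm with steps of order $1/t$, a $C^1$ field, and a rule whose only possible jump is at zero. We give a necessary and sufficient condition for its asymptotic normality. We also find the exact threshold for the rate $t^{-1/2}$, and the exact tail index, in every dimension. These last two results require a locally linear field with simple real eigenvalues, noise with all moments, and a regularity condition at the eigenvectors.

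## 1 Introduction and problem statement

A zero $x^*$ of a field $\varphi:\mathbb R^n\to\mathbb R^n$ is sought by the algorithm

$$x_t=x_{t-1}-\gamma(s_{t-1})\,y_t,\qquad t\ge1,\tag{1}$$

$$s_t=\big(s_{t-1}+u(-y_t^Ty_{t-1})\big)^+,\qquad t\ge2,\tag{2}$$

in which

- $y_t=\varphi(x_{t-1})+\xi_t$ is a noisy measurement of the field;
- $s_t$ is a counter, which determines the step through the function $\gamma$;
- $u$ is the step rule, Kesten's choice being the indicator of $(0,\infty)$;
- $x_0\in\mathbb R^n$ and $s_0,s_1\ge0$ are the initial data.

Kesten [8] proved almost sure convergence on the line. Delyon and Juditsky [4] treated several dimensions and obtained asymptotic normality. General rules $u$ were introduced by Plakhov and Cruz [10] on the line, and by Cruz [2] in $\mathbb R^n$.

Theorem 2 of [2] states that, for $\gamma(s)=1/s$, the limit law of $\sqrt t\,(x_t-x^*)$ is the normal law of a Robbins–Monro algorithm. The reason is that $s_t/t$ tends to a constant, as do the normalized random steps in Renlund's central limit theorem [11]. Cruz's Assumption B4.3 requires $u$ to be differentiable. It therefore excludes the rules of Kesten and of Plakhov–Almeida, although his convergence theorem covers both.

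We determine what happens for these rules. A jump of $u$ matters when two noise vectors are orthogonal with positive probability, as may happen with sparse or integer-valued data. We call this event a *tie*. A tie is broken by the direction of $x_t-x^*$, however small that vector is, so the error never stops acting on the step.

Power tails are known for stochastic gradient descent with a constant step and multiplicative noise [6, 7]. Here the step tends to zero, and the noise is additive and may be bounded. We know of no earlier power-law limit in this setting.

**Assumption A1.** The vectors $\xi_t$ are independent, identically distributed and independent of the initial data. They have mean zero and a finite, positive definite covariance $\Sigma$. We write $\mathcal F_t=\sigma(x_0,s_0,s_1,\xi_1,\dots,\xi_t)$.

**Assumption A2.** The function $\gamma:[0,\infty)\to(0,\infty)$ is nonincreasing, and $s\gamma(s)\to1$ as $s\to\infty$.

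**Assumptions A3.**

1. The field $\varphi$ is Borel, vanishes at $x^*$ and is $C^1$ near $x^*$. The eigenvalues of $H=\varphi'(x^*)$ have positive real parts.
2. Almost surely, $x_t\to x^*$.

**Assumptions A4.**

1. The rule $u$ is bounded, nondecreasing, and continuous except possibly at $0$. We put $u_+=\sup u$ and $J=u(0+)-u(0-)$.
2. The constant $E_0=\mathrm E\,u\big((-\xi_1^T\xi_2)-\big)$, defined with the left limit of $u$, is positive.

**Comment 1.** The constant $E_0$ equals the one in [2], and Theorem 1 of [2] gives sufficient conditions for A3.2. In our examples A3.2 is proved directly. Assumption A3.1 asks slightly more than the differentiability at $x^*$ used in [2].

Ties are described by a finite measure $\nu$ and a function $g$ on $\mathbb R^n$:

$$\nu(B)=J\,\mathrm P\big(\xi_1^T\xi_2=0,\ \xi_1+\xi_2\in B\setminus\{0\}\big),\qquad g(z)=E_0+\nu\{w:\ w^THz<0\}.\tag{3}$$

We have $E_0\le g\le u_+$, and $g(cz)=g(z)$ for $c>0$. The value $g(z)$ will be the speed of the counter while the error points in the direction $z$. Put

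$$g^*=\sup g,\qquad \bar g=E_0+\tfrac12\nu(\mathbb R^n),\qquad Z_t=\sqrt t\,(x_t-x^*).$$

**Theorem 1.** *Assume A1–A4.*

*(a) If the sequence $Z_t$ is tight, it converges in distribution to a law $\mu$ that depends only on $H$, $\Sigma$ and $g$. It is tight if all eigenvalues of $H$ have real part greater than $g^*/2$.*

*(b) The sequence $Z_t$ converges to a normal law if and only if $g=\bar g$ almost everywhere and all eigenvalues of $H$ have real part greater than $\bar g/2$. The limit is then $\mathrm N(0,V)$, where*

$$(H/\bar g-I/2)V+V(H/\bar g-I/2)^T=\Sigma/\bar g^{\,2}.\tag{4}$$

**Comment 2.** If $u$ is continuous or there are no ties, then $g\equiv E_0$ and (4) is Cruz's equation. For symmetric noise $g=\bar g$ almost everywhere, but $\bar g$ may exceed $E_0$.

The tails are computed under further assumptions.

**Assumptions A5.**

1. $\varphi(x)=H(x-x^*)$ near $x^*$, and $H$ has real eigenvalues $\lambda_1<\dots<\lambda_n$, with eigenvectors $e_1,\dots,e_n$.
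2. The function $g$ is constant near each of the points $\pm e_k$.
3. All moments of $|\xi_1|$ are finite.

Assumption A5.2 holds, for instance, when $\nu$ is carried by finitely many vectors, none of them orthogonal to an eigenvector. Define

$$g_k=\max\{g(e_k),g(-e_k)\},\qquad a_k=\frac{g_k}2-\lambda_k,\qquad \kappa_k=\sum_{j<k}(\lambda_k-\lambda_j).$$

**Theorem 2.** *Assume A1–A5. Then $Z_t$ is tight if and only if $\lambda_1>g_1/2$. In that case let $\mu$ be its limit law, and put*

$$\alpha=\min_{k:\ a_k>0}\ \frac{\kappa_k}{a_k},\qquad \min\emptyset=\infty .\tag{5}$$

*For $p>0$, the moment $\int|z|^p\,d\mu$ is finite if and only if $p<\alpha$. If $\alpha<\infty$, then for each $0<p<\alpha$ there are $c,C>0$ such that*

$$cR^{-\alpha}\le\mu\{|z|>R\}\le CR^{-p},\qquad R\ge1.$$

**Comment 3.** Formula (5) can be read as follows. While the error stays near the direction $\pm e_k$ at which $g=g_k$, the norm of $Z_t$ grows like $t^{a_k/g_k}$. For $k>1$ that direction is unstable, and the probability of staying near it decays like $t^{-\kappa_k/g_k}$. For $n=1$ tightness forces $\alpha=\infty$, so the power tails are a multidimensional effect.

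**Theorem 3.** *Let $n=2$ and let $u$ be Kesten's rule. Let $\xi_1$ be, with probability $1/4$ each,*

$$(1,0),\qquad(-1,0),\qquad(0,-1),\qquad\text{a uniform point of the disc with centre }(0,1)\text{ and radius }2.$$

*Let $\varphi(x)=\mathrm{diag}(\lambda_1,\lambda_2)\,x$ with $E_0/2<\lambda_1<\lambda_2\le1$. Let $\gamma$ be decreasing, with $\gamma(0)\le10^{-4}$ and $\gamma(s)=1/s$ for large $s$, and let the initial data be deterministic.*

*Then all the Assumptions B1–B4 of [2] hold, including B3.3 and B3.4, with the sole exception of B4.3. Almost surely $x_t\to0$. Moreover:*

*(a) if $\lambda_1\le E_0/2+1/16$, then $Z_t$ is not tight;*

*(b) if $E_0/2+1/16<\lambda_1<\lambda_2<E_0/2+1/8$, then $Z_t$ converges in distribution, and the limit satisfies the bounds of Theorem 2 with*

$$\alpha=\frac{\lambda_2-\lambda_1}{E_0/2+1/8-\lambda_2}.$$

*Every $\alpha\in(0,\infty)$ occurs. In particular, the limit law need not have a mean.*

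## 2 Proof of convergence in distribution and of the normality criterion

The lower bound on the counter in Lemma 2 follows [10, 2]. The localization by a deterministic sequence follows [4]. The quoted results on diffusions are stated in Section 4.

From now on $x^*=0$, $\gamma_t=\gamma(s_t)$ and $\varphi_t=\varphi(x_t)$. The letters $c,C$ denote positive constants that may change, and $W$ denotes a Brownian motion with covariance $\Sigma$. Put

$$G(v)=\mathrm E\,u\big(-(\xi_1+v)^T(\xi_2+v)\big),\qquad \mathcal D=\{0\}\cup\big\{z:\ \nu\{w:w^THz=0\}>0\big\}.$$

**Lemma 1.**

*(a) The set $\mathcal D$ is Lebesgue null. The function $g$ is lower semicontinuous, and it is continuous at $z\ne0$ exactly when $z\notin\mathcal D$.*

*(b) $G(v)\le g^*+o(1)$ as $v\to0$ with $v\neq0$.*

*(c) If $x\to0$ and $x/|x|\to z\notin\mathcal D$, then $G(\varphi(x))\to g(z)$.*

*Proof.* Since $H$ is invertible, Fubini's theorem shows that $\mathcal D$ is null. Fatou's lemma gives semicontinuity, and dominated convergence gives continuity off $\mathcal D$. If $z'\notin\mathcal D$, then as $\epsilon\downarrow0$,

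$$g(z+\epsilon z')+g(z-\epsilon z')\to2g(z)+\nu\{w:w^THz=0\}.$$

So $g$ is discontinuous on $\mathcal D\setminus\{0\}$.

Outside a tie, the integrand of $G(v)$ tends to $u(-\xi_1^T\xi_2)$. On a tie it equals $u(-w^Tv-|v|^2)$, where $w=\xi_1+\xi_2$. For $v\ne0$ the argument is negative unless $w^Tv<0$. Hence $G(v)\le g(H^{-1}v)+o(1)$, which is (b).

Part (c) is clear if $J=0$. If $J>0$, then almost surely on a tie either $w=0$ or $w^THz\ne0$. The integrand tends to $u(0+)$ if $w^THz<0$, and to $u(0-)$ otherwise. ∎

**Lemma 2.** *Almost surely,*

$$s_t=\sum_{i<t}G(\varphi_i)+o(t),\qquad E_0\le\liminf s_t/t\le\limsup s_t/t\le g^* .$$

*Proof.* **Step 1: linear growth.** Fix $\omega>0$. Since $\varphi_i\to0$, for large $i$ we have

$$s_{i+2}-s_{i+1}\ge u\Big(\inf_{|a|,|b|\le\omega}\big[-(\xi_{i+1}+a)^T(\xi_{i+2}+b)\big]\Big).$$

Apply the strong law separately to even and odd $i$, and let $\omega\downarrow0$. This gives $\liminf s_t/t\ge E_0$. Also $s_t\le s_1+tu_+$. Thus the positive part in (2) is eventually inactive, $\gamma_{t+1}/\gamma_t\to1$, and eventually

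$$1/(2u_+t)\le\gamma_t\le2/(E_0t).$$

**Step 2: near ties are rare.** Fix $K\ge1$ and $C>0$. Let $w_i=\xi_{i+1}+\xi_{i+2}$ if this vector has norm in $[1/K,2K]$, and let $w_i$ be a fixed unit vector otherwise. We claim that, almost surely, the indices $i$ with

$$\big|w_i^T\varphi_i+|\varphi_i|^2\big|\le C/i\tag{6}$$

have density zero. Note that they include all $i$ with $\varphi_i=0$.

Fix $m$ and $K'$, and put $\Xi_i=\xi_{i-m+1}+\dots+\xi_i$. Along the indices for which these $m$ summands have norm at most $K'$, Step 1 and A3.1 give

$$\varphi_i-\varphi_{i-m}=-\gamma_{i-m}H\Xi_i+o(1/i),\qquad|\varphi_i|^2-|\varphi_{i-m}|^2=o(1/i).$$

For large such $i$, (6) therefore implies the event

$$B_i=\Big\{\big|w_i^TH\Xi_i-\gamma_{i-m}^{-1}\big(w_i^T\varphi_{i-m}+|\varphi_{i-m}|^2\big)\big|\le2u_+C+1\Big\}.$$

The vector $\Xi_i$ is independent of the pair $(\mathcal F_{i-m},w_i)$. Given this pair, $B_i$ confines $\Xi_i$ to a slab whose width is bounded independently of $m$. By the central limit theorem, $\mathrm P(B_i\mid\mathcal F_{i-m})\le\eta_m$ for a deterministic sequence $\eta_m\to0$.

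Since $B_i\in\mathcal F_{i+2}$, the strong law for bounded martingale differences applies along each residue class modulo $m+2$. So the upper density of the indices satisfying (6) is at most $\eta_m+m\mathrm P(|\xi_1|>K')$. Let $K'\to\infty$ and then $m\to\infty$.

**Step 3: averaging.** Put

$$h_i=(\varphi_i+\xi_{i+1})^T(\varphi_i+\xi_{i+2}),\qquad h_i'=y_{i+1}^Ty_{i+2}.$$

For large $i$, with a deterministic constant $C_0$,

$$|h_i'-h_i|=|y_{i+1}^T(\varphi_{i+1}-\varphi_i)|\le C_0|y_{i+1}|^2/i.$$

Among the indices with $|\xi_{i+1}|,|\xi_{i+2}|\le K$, consider three classes.

1. $|\xi_{i+1}^T\xi_{i+2}|\ge1/K$. Here $h_i'-h_i\to0$, and both terms stay away from $0$.
2. $\xi_{i+1}^T\xi_{i+2}=0$ and $|\xi_{i+1}+\xi_{i+2}|\ge1/K$. Here $h_i=w_i^T\varphi_i+|\varphi_i|^2$. Both $h_i$ and $h_i'$ tend to $0$, and by Step 2 they have the same sign outside a set of density zero.
3. $\xi_{i+1}=\xi_{i+2}=0$. Here $h_i=|y_{i+1}|^2\to0$, and eventually $h_i$ and $h_i'$ are both positive or both zero.

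In each class $u(-h_i')-u(-h_i)\to0$ outside a set of density zero. The density of the indices in none of the classes tends to $0$ as $K\to\infty$. Hence $s_t=\sum_{i<t}u(-h_i)+o(t)$.

Finally, $\mathrm E[u(-h_i)\mid\mathcal F_i]=G(\varphi_i)$. The martingale strong law along even and odd $i$ gives the first assertion. The upper bound $g^*$ follows from Lemma 1(b) and Step 2. ∎

By Lemmas 2 and 10 there is a deterministic sequence $\epsilon_t\downarrow0$ such that, almost surely for all large $t$,

$$|x_t|\le\epsilon_t,\qquad E_0-\epsilon_t\le\frac{s_t}t\le g^*+\epsilon_t,\qquad\Big|s_t-\sum_{i<t}G(\varphi_i)\Big|\le\epsilon_tt.\tag{7}$$

Let $\tau_N$ be the first $t\ge N$ at which (7) fails. It is a stopping time, and $\mathrm P(\tau_N=\infty)\to1$. If $N\le t<\tau_N$, then $\tau_t=\tau_N$.

**Lemma 3.** *If all eigenvalues of $H$ have real part greater than $g^*/2$, then $Z_t$ is tight.*

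*Proof.* Choose $\lambda>g^*/2$ below all these real parts. Let $Q$ be the positive definite solution of $QH+H^TQ=2\lambda Q+I$, and put $V_t=x_t^TQx_t$. There is $b>1$ such that, for $N$ large and $N\le t<\tau_N$,

$$\mathrm E[V_{t+1}\mid\mathcal F_t]\le(1-2\lambda\gamma_t)V_t+C\gamma_t^2\le(1-b/t)V_t+C/t^2 .$$

By induction $\mathrm E[V_t;\,t<\tau_N]=O(1/t)$. Tightness follows because $\mathrm P(\tau_N<\infty)\to0$. ∎

Call a continuous process $(X(r),\sigma(r))_{r>0}$ a *limit process* if the family $\{\sqrt r\,X(r)\}_{r>0}$ is tight and the process is a weak solution of

$$dX=\sigma^{-1}(-HX\,dr+dW),\qquad\sigma(r)=\int_0^rg(X(r'))\,dr'.\tag{8}$$

**Lemma 4.** *Let $Z_t$ be tight. Every sequence of integers $m\to\infty$ has a subsequence along which*

$$X^m(r)=\sqrt m\,x_{\lfloor mr\rfloor},\qquad \sigma^m(r)=s_{\lfloor mr\rfloor}/m$$

*converge in law, locally uniformly on $(0,\infty)$, to a limit process. Almost surely, $X(r)\notin\mathcal D$ for almost every $r$.*

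*Proof.* Put $W^m(r)=-m^{-1/2}\sum_{i\le mr}\xi_i$. Fix $0<a<b$ and let $N=\lfloor ma\rfloor$. Before $\tau_N$, uniformly in $r\in[a,b]$, the function $\sigma^m$ is bounded away from $0$ and $\infty$, and

$$m\gamma_{\lfloor mr\rfloor}=1/\sigma^m(r)+o(1),\qquad\sqrt m\,\varphi_{\lfloor mr\rfloor}=HX^m(r)+o(|X^m(r)|).$$

By Doob's inequality, stopped at $\tau_N$, we may replace $\gamma_i$ by $1/s_i$ in the noise term $-\sqrt m\sum_{N\le i<\lfloor mr\rfloor}\gamma_i\xi_{i+1}$. The error tends to zero uniformly, in probability.

The increments of $\sigma^m$ and of $1/\sigma^m$ are $O(1/m)$ per step. With Donsker's theorem, this makes $(\sigma^m,W^m)$ tight, with continuous limits. Summation by parts shows that the noise term converges jointly with this pair to $\int_a^r\sigma^{-1}dW$.

Since $X^m(a)$ is tight, Gronwall's inequality now makes $X^m$ tight, and every limit satisfies the first equation of (8). Future increments of $W$ are independent of the past of $(X,\sigma,W)$, because this holds before the limit. A diagonal argument covers $(0,\infty)$.

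For $w\neq0$, the semimartingale $w^THX$ has a quadratic variation with strictly positive density. By the occupation time formula it spends no time at $0$. Integrating over $\nu(dw)$ shows that $X(r)\notin\mathcal D$ for almost every $r$.

By (7), in probability,

$$\sigma^m(r)-\sigma^m(a)-\int_a^rG\big(\varphi(X^m(r')/\sqrt m)\big)\,dr'\to0.$$

Lemma 1(c) and bounded convergence then give $\sigma(r)-\sigma(a)=\int_a^rg(X)$. Since $\sigma(a)\le u_+a$, we may let $a\to0$. Lastly, each $\sqrt r\,X(r)$ is a limit in law of terms of the tight sequence $Z_t$, so these variables form a tight family. ∎

The next lemma uses the counter itself as the clock. Define $\rho(\ell)$ by $\sigma(\rho(\ell))=e^\ell$, and put $Y(\ell)=e^{\ell/2}X(\rho(\ell))$ for $\ell\in\mathbb R$. Then

$$\rho(\ell)=\int_{-\infty}^\ell\frac{e^{\ell'}d\ell'}{g(Y(\ell'))},\qquad dY=\Big(\frac Y2-\frac{HY}{g(Y)}\Big)d\ell+g(Y)^{-1/2}\,d\widetilde W,\tag{9}$$

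where $\widetilde W$ is another Brownian motion with covariance $\Sigma$.

**Lemma 5.** *All limit processes have the same law. The processes $Y(\ell)$ and $\big(e^{\ell/2}X(e^\ell),\,e^{-\ell}\sigma(e^\ell)\big)$ are stationary.*

*Proof.* By Theorem 4, $Y$ is strong Markov with a uniquely determined transition function $P_\ell$.

The family $\{Y(\ell)\}$ is tight. Indeed, $\rho(\ell)$ lies in $[a,\,au_+/E_0]$, where $a=e^\ell/u_+$. On this interval Gronwall's inequality gives

$$\sup|X|\le C\Big(|X(a)|+\sup_r\Big|\int_a^r\sigma^{-1}dW\Big|\Big),$$

and the last supremum has second moment at most $C/a$.

Next, for each $R$ there is $\delta>0$ such that

$$|P_2(y,B)-P_2(y',B)|\le1-\delta\qquad\text{for }|y|,|y'|\le R\text{ and all Borel }B.\tag{10}$$

To see this, replace $B$ by its complement if necessary, so that $P_{2-\ell}(z,B)\ge1/2$ on at least half of the cylinder $\{0<\ell<1,\ |z|<2R\}$. Choose a compact subset of that half which fills a third of the cylinder. Theorem 5 and the strong Markov property give $P_2(y,B)\ge\delta$ for all $|y|\le R$. This proves (10).

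Let $\pi_\ell$ and $\pi_\ell'$ be the laws of $Y(\ell)$ for two limit processes. The distance $d_\ell=\sup_B|\pi_\ell(B)-\pi'_\ell(B)|$ is nonincreasing in $\ell$. Suppose that $d=d_{\ell_0}>0$, and choose $R$ so that all these laws give mass at most $d/2$ to $\{|y|>R\}$.

For $\ell\le\ell_0$, the positive and negative parts of $\pi_\ell-\pi_\ell'$ each have mass at least $d/2$ in the ball. By (10), $d_{\ell+2}\le d_\ell-\delta d/2$ for all $\ell\le\ell_0$. This is impossible, since $0\le d_\ell\le1$. So the law of $Y$ is unique, and by (9) it determines the law of $(X,\sigma)$.

For $c>0$, the process $(\sqrt c\,X(cr),\,\sigma(cr)/c)$ is again a limit process. Uniqueness therefore gives stationarity. ∎

**Proof of Theorem 1.** Part (a) follows from Lemmas 3–5. They also show that $\sqrt r\,X(r)$ has law $\mu$ for every $r$.

Suppose that $Z_t$ converges to a normal law $\mu$, with any mean and covariance. This law is nondegenerate: otherwise some $w^TX(r)$ with $w\neq0$ would equal $\mathrm{const}/\sqrt r$ and have no quadratic variation. Let $f_0$ be its density.

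The stationary pair $U=e^{\ell/2}X(e^\ell)$, $S=e^{-\ell}\sigma(e^\ell)$ satisfies $E_0\le S\le u_+$ and, with a new Brownian motion,

$$dU=(U/2-HU/S)\,d\ell+S^{-1}dW,\qquad dS=(g(U)-S)\,d\ell .$$

Put $f_k(z)=\mathrm E[S^k\mid U=z]\,f_0(z)$, so that $E_0^kf_0\le f_k\le u_+^kf_0$. Apply Itô's formula to $S^{k+2}\psi(U)$, with $\psi$ smooth and compactly supported, and take expectations. Writing $\Delta_\Sigma=\sum\Sigma_{ij}\partial_i\partial_j$, we obtain in the sense of distributions

$$\tfrac12\Delta_\Sigma f_k=(k+2)(f_{k+2}-gf_{k+1})+\operatorname{div}\big(\tfrac12zf_{k+2}-Hzf_{k+1}\big),\qquad k\ge0.\tag{11}$$

All the $f_k$ are bounded, so by Theorem 6 they all belong to $W^{1,q}_{\rm loc}$ for every finite $q$. The right sides of (11) then lie in $L^q_{\rm loc}$. Hence all the $f_k$ belong to $W^{2,q}_{\rm loc}$, and so to $C^1$.

Now take $k=0$ in (11). Since $f_0$ is smooth and $f_1>0$, the function $g$ agrees almost everywhere with a function that is continuous on all of $\mathbb R^n$. That function is invariant under dilations, so it is constant. The constant is $\bar g$, because $g(z)+g(-z)=2\bar g$ off $\mathcal D$.

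It remains to treat the case $g=\bar g$ almost everywhere. By Lemma 1(a), $g=\bar g$ off $\mathcal D$ and $g^*=\bar g$. If $Z_t$ is tight, then $S\equiv\bar g$, and $U$ is a stationary solution of

$$dU=-(H/\bar g-I/2)U\,d\ell+dW/\bar g .$$

If $\mu$ is normal, its covariance therefore satisfies (4). Testing (4) on a left eigenvector of $H$, possibly complex, shows that the eigenvalue has real part greater than $\bar g/2$.

Conversely, under this eigenvalue condition Lemma 3 gives tightness. The only stationary law of the stable linear equation above is $\mathrm N(0,V)$. ∎

## 3 Proof of the power-law tails

The lower bound rests on the polynomial probability of lingering near an unstable direction. This mechanism is familiar from noisy heteroclinic networks; see [1]. The upper bound derives a many-step drift inequality from a fluid limit, as Dai [3] does for queueing networks. Here the Lyapunov function must also keep track of coordinates that vanish in the fluid limit.

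We assume A1–A5. Coordinates refer to the basis $e_1,\dots,e_n$, and $\|z\|=\max_j|z_j|$. Choose the signs of the eigenvectors so that $g(e_k)=g_k$. Fix $\delta\in(0,1)$ such that $g$ is constant on each cone

$$\mathcal C_k^\pm=\{z:\ \pm z_k>0,\ |z_j|\le\delta|z_k|\text{ for }j\ne k\}.$$

**Lemma 6.** *If $Z_t$ is tight and $a_k>0$, then $\mu\{|z|>R\}\ge cR^{-\kappa_k/a_k}$ for $R\ge1$.*

*Proof.* Condition on the limit process up to time $1$. Write $x=X(1)$ and $\sigma_1=\sigma(1)\in[E_0,u_+]$, and suppose that $|x_j|<1$ for $j\neq k$. Put

$$\bar\sigma(r)=\sigma_1+g_k(r-1),\qquad\theta(r)=\int_1^r\frac{dr'}{\bar\sigma(r')}=\frac{\log r}{g_k}+O(1).$$

Let $\bar X$ solve the first equation of (8) from $x$, with $\bar\sigma$ in place of $\sigma$. As long as $\bar X$ stays in the interior of $\mathcal C_k^+$, we have $X=\bar X$.

Consider the Gaussian martingale $L(r)=\int_1^re^{\lambda_k\theta}\bar\sigma^{-1}dW$. Since $\bar\sigma=\sigma_1e^{g_k\theta}$, its total covariance is $\Sigma/(2a_k\sigma_1)$. Hence $L^*=\sup_r\|L(r)\|$ is finite. With $d_j=\lambda_j-\lambda_k$,

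$$e^{\lambda_k\theta(r)}\bar X_j(r)=e^{-d_j\theta(r)}\Big(x_j+\int_1^re^{d_j\theta}dL_j\Big).$$

For $j<k$ put $\zeta_j=\int_1^\infty e^{d_j\theta}dL_j$. Integration by parts gives

$$e^{\lambda_k\theta}\bar X_k\ge x_k-L^*,\qquad e^{\lambda_k\theta}|\bar X_j|\le\begin{cases}1+2L^*,&j>k,\\ e^{-d_j\theta}|x_j+\zeta_j|+2L^*,&j<k.\end{cases}\tag{12}$$

The Gaussian vector $\zeta$ is nondegenerate, because $\Sigma$ is. So the event

$$\mathcal E_r=\big\{|x_j+\zeta_j|\le e^{d_j\theta(r)}\text{ for all }j<k\big\}$$

has probability at least $ce^{-\kappa_k\theta(r)}$. For $k=1$ it is the sure event.

Gaussian regression gives $L(r)=L'(r)+b(r)\zeta$, where the process $L'$ is independent of $\zeta$. The deterministic matrices $b(r)$ are bounded, by the Cauchy–Schwarz inequality, so $L'$ is almost surely bounded. On $\mathcal E_r$ we have $|\zeta_j|\le2$. Hence there is $K$, independent of $r$ and $x$, such that $\mathrm P(L^*\le K\mid\mathcal E_r)\ge1/2$.

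These constants are uniform in $\sigma_1$, because the law of $\sqrt{\sigma_1}\,L$ as a function of $\theta$ does not depend on $\sigma_1$.

Suppose also that $x_k>K+(1+2K)/\delta$. By Lemma 11, our conditions on $X(1)$ hold with positive probability. On $\mathcal E_r\cap\{L^*\le K\}$, (12) keeps $\bar X$ in the interior of $\mathcal C_k^+$ throughout $[1,r]$, and gives $X_k(r)\ge e^{-\lambda_k\theta(r)}$. Since $\sqrt r\,X(r)$ has law $\mu$,

$$\mu\{z_k\ge cr^{a_k/g_k}\}\ge cr^{-\kappa_k/g_k},\qquad r\ge1.$$

This is the assertion. ∎

**Lemma 7.** *If $a_1\ge0$, then $Z_t$ is not tight.*

*Proof.* Suppose that it is tight. If $a_1>0$, Lemma 6 gives $\mu\{|z|>R\}\ge c$ for all $R\ge1$, which is impossible.

Let $a_1=0$, and let $\mathcal A$ be the generator of the stationary diffusion (9). In $\mathcal C_1^+$ its diffusion matrix is constant and its first coordinate has no drift. Each other coordinate has drift $-c_jy_j$ with $c_j>0$. Put $y'=(y_2,\dots,y_n)$ and

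$$\mathcal O=\{y_1>K,\ |y'|<\delta y_1\},\qquad f(y)=y_1+y_1^{-1/2}-\delta^{-4}|y'|^4y_1^{-3}.$$

In $\mathcal O$ we have $\mathcal A(y_1^{-1/2})=cy_1^{-5/2}$ and

$$\mathcal A(|y'|^4y_1^{-3})\le y_1^{-3}\big(C|y'|^2-c|y'|^4\big)\le Cy_1^{-3}.$$

Thus $\mathcal Af\ge0$ in $\mathcal O$ if $K$ is large. Also $\nabla f$ is bounded in $\mathcal O$, and $f\le K+1$ on $\partial\mathcal O$. If the exit time from $\mathcal O$, started at $y$, has finite mean, Itô's formula gives $f(y)\le K+1$. The mean exit time is therefore infinite on the nonempty open set $\mathcal O'=\mathcal O\cap\{f>K+1\}$.

By Lemma 11, $\mathrm P(Y(0)\notin\mathcal O,\ Y(1)\in\mathcal O')>0$. Consequently

$$\sum_{m\ge1}\mathrm P\big(Y(0)\notin\mathcal O;\ Y(1),\dots,Y(m)\in\mathcal O\big)=\infty.$$

Shifting the $m$th event back by time $m$ makes the events disjoint. By stationarity the sum is at most $1$, a contradiction. ∎

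In the next two lemmas $a_1<0$ and $0<p<\alpha$. We can then choose $q\in(0,1)$ such that

$$\beta=\min_k(q\kappa_k-pa_k)>0.$$

Let $\hat z$ be the vector with coordinates $\max\{1,|z_j|\}$, and define

$$F_0(b)=\|b\|^p\prod_{j=1}^n\Big(\max_{i\ge j}\frac{b_i}{b_j}\Big)^q\quad\text{for }b\in(0,\infty)^n,\qquad F(z)=F_0(\hat z).$$

Then $F(z)\ge\|z\|^p$, and

$$\Big|\log\frac{F(z')}{F(z)}\Big|\le(p+2nq)\max_j\Big|\log\frac{\hat z_j'}{\hat z_j}\Big|\le(p+2nq)\log(1+\|z'-z\|).\tag{13}$$

For $\|v\|=1$ and $\sigma_1\in[E_0,u_+]$, consider the deterministic system, understood in integral form,

$$\theta'=1/\sigma,\qquad\sigma'=g(e^{-H\theta}v),\qquad\theta(1)=0,\quad\sigma(1)=\sigma_1.\tag{14}$$

It has exactly one solution. Indeed, with $\theta$ as the variable,

$$\sigma=\sigma_1\exp\int_0^\theta g(e^{-H\vartheta}v)\,d\vartheta,\qquad dr=\sigma\,d\theta.$$

Moreover $E_0r\le\sigma(r)\le u_+r$. For $\Lambda\ge2$ put

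$$\Theta=\theta(\Lambda),\qquad A=\sqrt\Lambda\,e^{-H\Theta},\qquad\chi=\int_1^\Lambda e^{H\theta}\sigma^{-1}dW.$$

**Lemma 8.** *There is $C_1$, independent of $\Lambda$, $v$ and $\sigma_1$, such that whenever $\|z\|\to\infty$ and $z/\|z\|\to v$,*

$$\limsup\frac{\mathrm E\,F(A(z+\chi))}{F(z)}\le C_1\Lambda^{-\beta/u_+}.$$

*Proof.* All constants in this proof are independent of $\Lambda$, $v$ and $\sigma_1$.

**Step 1: the noise costs a constant factor.** Let $A_j$ be the diagonal entries of $A$, and put $b_j^2=\int_1^\Lambda e^{2\lambda_j\theta}\sigma^{-2}dr$. From the definitions,

- $b_j\ge c$, and $A_jb_j$ decreases with $j$;
- $\operatorname{Var}\chi_j\le Cb_j^2$, and $\operatorname{Cov}\chi\ge c\,\mathrm{diag}(b_j^2)$.

So we can write $\chi=\chi'+\chi''$ with independent centred Gaussian terms, where $\chi''$ has independent coordinates of variances $cb_j^2$.

Put $m_j=\max\{\hat z_j,b_j\}$ and $\eta_j=|z_j+\chi_j|/m_j$. Each positive moment of $\eta_j$ is bounded by a constant. Fix $q'\in(q,1)$. Since $|x|^{-q'}$ is locally integrable on the line,

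$$\mathrm E[\eta_j^{-q'}\mid\chi']\le C\Big(\frac{m_j}{\max\{|z_j+\chi_j'|,\,b_j\}}\Big)^{q'}\le C\big(1+|\chi_j'|/b_j\big)^{q'}.$$

The $\eta_j$ are independent given $\chi'$. Therefore $\mathrm E\prod_j\max\{1,\eta_j^{-q'}\}\le C$.

Let $y=A(z+\chi)$, so that $|y_j|=\eta_jA_jm_j$. For $i\ge j$ we have $\hat y_i/\hat y_j\le\max\{1,|y_i|/|y_j|\}$. Since $A_ib_i\le A_jb_j$, we also have

$$\frac{A_im_i}{A_jm_j}\le\max\Big\{1,\ \frac{A_i\hat z_i}{A_j\hat z_j}\Big\}.$$

When $\|z\|$ is so large that $\|A\hat z\|\ge\max\{1,A_1b_1\}$, these inequalities give

$$F(y)\le F_0(A\hat z)\,(1+\|\eta\|)^{p+nq}\prod_j\max\{1,\eta_j^{-q}\}.$$

By Hölder's inequality, $\mathrm E\,F(y)\le CF_0(A\hat z)$.

**Step 2: the flow contracts $F_0$.** For all but finitely many $\vartheta$, the vector $e^{-H\vartheta}\hat z$ has a single largest coordinate, say the $k$th. At such a $\vartheta$, the logarithmic derivative of its norm is $-\lambda_k$. For $j<k$, that of the $j$th ratio in $F_0$ is $-(\lambda_k-\lambda_j)$. The other ratios do not increase. Hence

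$$\frac d{d\vartheta}\log F_0(e^{-H\vartheta}\hat z)\le-p\lambda_k-q\kappa_k .$$

Let $k(\vartheta)$ be the index of the coordinate of $e^{-H\vartheta}v$ with the largest modulus. For almost every $\vartheta$, the index $k$ above eventually equals $k(\vartheta)$. Thus

$$\limsup\ \log\frac{F_0(A\hat z)}{F_0(\hat z)}\le\frac p2\log\Lambda-\int_0^\Theta\big(p\lambda_{k(\vartheta)}+q\kappa_{k(\vartheta)}\big)d\vartheta.\tag{15}$$

If $e^{-H\vartheta}v$ lies in neither cone $\mathcal C^\pm_{k(\vartheta)}$, two of its coordinates have moduli with ratio in $[\delta,1/\delta]$. For a given pair $i\neq j$, this lasts for a time at most $2\log(1/\delta)/|\lambda_i-\lambda_j|$. Therefore

$$\log\Lambda\le\log\frac{\sigma(\Lambda)}{E_0}\le C+\int_0^\Theta g(e^{-H\vartheta}v)\,d\vartheta\le C+\int_0^\Theta g_{k(\vartheta)}\,d\vartheta .$$

The right side of (15) is then at most $C-\beta\Theta$. Finally, $\Theta\ge(\log\Lambda)/u_+$. ∎

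**Lemma 9.** *There are an integer $\Lambda\ge2$ and constants $C_2,t_0$ such that, for $t\ge t_0$, on the event $\{t<\tau_t\}$,*

$$\mathrm E[F(Z_{t'});\,t'<\tau_t\mid\mathcal F_t]\le C_2F(Z_t)\qquad\text{for }t\le t'\le\Lambda t,\tag{16}$$

$$\mathrm E[F(Z_{\Lambda t});\,\Lambda t<\tau_t\mid\mathcal F_t]\le\tfrac12F(Z_t)+C_2.\tag{17}$$

*Proof.* Fix $\Lambda$ with $C_1\Lambda^{-\beta/u_+}<1/2$. Constants may now depend on $\Lambda$. Fix the history up to a large time $t$, write $z=Z_t$, and for $t\le i\le\Lambda t$ put

$$\Pi_i=\prod_{l=t}^{i-1}(I-\gamma_lH),\qquad M_i=-\sqrt t\sum_{t\le l<\min\{i,\tau_t\}}\gamma_l\Pi_{l+1}^{-1}\xi_{l+1}.$$

By A5.1 and (7), for $i<\tau_t$,

$$\sqrt t\,x_i=\Pi_i(z+M_i),\qquad\Pi_i=\exp\Big(-H\sum_{l=t}^{i-1}\gamma_l\Big)\big(I+O(1/t)\big).\tag{18}$$

These matrices are diagonal, and they and their inverses are bounded. In $M_i$, the coefficient of $\xi_{l+1}$ is $\mathcal F_l$-measurable and is $O(t^{-1/2})$. By A5.3 and Burkholder's inequality, each moment of $M^*=\max_i\|M_i\|$ is bounded uniformly in $t$ and in the history. Now (13) gives (16).

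Suppose that no $C_2,t_0$ make (17) true. In view of (16), there is then a sequence of times $t\to\infty$ and of histories, with $\|z\|\to\infty$, along which

$$\mathrm E[F(Z_{\Lambda t});\,\Lambda t<\tau_t\mid\mathcal F_t]>\tfrac12F(z).\tag{19}$$

We may assume that $z/\|z\|\to v$ and $s_t/t\to\sigma_1\in[E_0,u_+]$. Let $(\sigma,\theta)$ solve (14). All probabilities below are conditional on these histories.

**Step 1: the flow avoids $\mathcal D$.** By A5.2 and Lemma 1(a), $\nu$-almost every $w$ satisfies $w^THe_k\ne0$ for all $k$. For such $w$, the function $\vartheta\mapsto w^THe^{-H\vartheta}v$ is a nonzero sum of real exponentials, so it has finitely many zeros. By Fubini's theorem, $e^{-H\vartheta}v\notin\mathcal D$ for almost every $\vartheta$.

**Step 2: the counter follows (14).** Fix $K$. We claim that $s_{\lfloor rt\rfloor}/t\to\sigma(r)$ uniformly in $r\in[1,\Lambda]$ and uniformly on the events

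$$\Omega_K=\{\Lambda t<\tau_t,\ M^*\le K\}.$$

Choose any sequence of sample points in these events. The counter has bounded increments, so along a subsequence $s_{\lfloor rt\rfloor}/t$ converges uniformly to some $\tilde\sigma\ge E_0$. Put $\tilde\theta(r)=\int_1^r1/\tilde\sigma$. By (18),

$$\sqrt t\,x_{\lfloor rt\rfloor}/\|z\|\to e^{-H\tilde\theta(r)}v.$$

By (7), Step 1 and Lemma 1(c), the pair $(\tilde\sigma,\tilde\theta)$ solves (14). Uniqueness proves the claim.

**Step 3: the noise becomes Gaussian.** Put

$$\bar M=-t^{-1/2}\sum_{l=t}^{\Lambda t-1}e^{H\theta(l/t)}\sigma(l/t)^{-1}\xi_{l+1}.$$

It has bounded moments, and by Lindeberg's theorem it converges in law to $\chi$.

We can write $M_{\Lambda t}-\bar M=t^{-1/2}\sum_lD_l\xi_{l+1}$, with $\mathcal F_l$-measurable matrices $D_l$. Given $\epsilon>0$, Step 2 shows that for large $t$ all the $D_l$ have norm at most $\epsilon$ on $\Omega_K$. On that event the difference equals

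$$t^{-1/2}\sum_lD_l\,\mathbb 1\{|D_l|\le\epsilon\}\,\xi_{l+1},$$

whose second moment is $O(\epsilon^2)$. Letting $\epsilon\to0$ and $K\to\infty$, we find that

$$\big(\|M_{\Lambda t}-\bar M\|+|\sqrt\Lambda\,\Pi_{\Lambda t}-A|\big)\,\mathbb 1\{\Lambda t<\tau_t\}\to0\quad\text{in probability}.$$

On $\{\Lambda t<\tau_t\}$ we have $Z_{\Lambda t}=\sqrt\Lambda\,\Pi_{\Lambda t}(z+M_{\Lambda t})$. Let $B$ range over a compact set of positive diagonal matrices. By (13), the functions $(B,m)\mapsto F(B(z+m))/F(z)$, indexed by $z$, are locally equicontinuous and bounded by $C(1+\|m\|)^{p+2nq}$. The moment bounds give uniform integrability, so

$$\limsup\frac{\mathrm E[F(Z_{\Lambda t});\,\Lambda t<\tau_t\mid\mathcal F_t]}{F(z)}\le\limsup\frac{\mathrm E\,F(A(z+\chi))}{F(z)}<\frac12$$

by Lemma 8. This contradicts (19). ∎

**Proof of Theorem 2.** Lemma 7 covers the case $a_1\ge0$. Let $a_1<0$ and $0<p<\alpha$.

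For $t\ge N\ge t_0$ put $\phi_t=\mathrm E[F(Z_t);\,t<\tau_N]$, which is finite by (7). Lemma 9 gives $\phi_{\Lambda t}\le\phi_t/2+C_2$, and $\phi_{t'}\le C_2\phi_t$ for $t\le t'\le\Lambda t$. Hence

$$\limsup_{t\to\infty}\mathrm E[\|Z_t\|^p;\,\tau_N=\infty]\le2C_2^2\qquad\text{for every }N\ge t_0.$$

Since $\mathrm P(\tau_N<\infty)\to0$, the sequence $Z_t$ is tight. By Theorem 1(a) it converges to a law $\mu$, and

$$\int\min\{\|z\|^p,K\}\,d\mu\le2C_2^2+K\,\mathrm P(\tau_N<\infty).$$

Let $N\to\infty$ and then $K\to\infty$. The $p$th moment is finite, and Markov's inequality gives the upper tail bound. Lemma 6 gives the lower bound, which makes every moment of order at least $\alpha$ infinite. ∎

**Proof of Theorem 3.** The noise has mean zero and norm at most $3$, and it charges every open subset of the unit disc. Also $E_0=\mathrm P(\xi_1^T\xi_2<0)\ge1/8$. So B1, B2, B4.1 and B4.2 of [2] hold.

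Conditions B3.1 and B3.2 hold with the Lyapunov function $|x|^2/2$, because $\gamma(0)\lambda_2<1$. Condition B3.3 is the inequality $\lambda_1>E_0/2$, and B3.4 holds by linearity.

We check convergence directly. Since $\lambda_1>1/16$ and $\gamma_t\le10^{-4}$,

$$\begin{aligned}\mathrm E[|x_{t+1}|^2\mid\mathcal F_t]&\le(1-\lambda_1\gamma_t)|x_t|^2+9\gamma_t^2\\&\le|x_t|^2-\tfrac12\lambda_1\gamma_t|x_t|^2+9\gamma_t^2\,\mathbb 1\{|x_t|<1/4\}.\end{aligned}$$

Suppose that $|x_t|<1/4$. With conditional probability $1/16$ we have $\xi_{t+1}=(1,0)$ and $\xi_{t+2}=(-1,0)$. In that case $|\varphi_t|,|\varphi_{t+1}|<1/3$, so $y_{t+1}^Ty_{t+2}<0$ and $s_{t+2}>s_t$.

For each value of the counter, at most two times $t\ge1$ have that value and satisfy $s_{t+2}>s_t$. Therefore

$$\mathrm E\sum_{t\ge1}\gamma_t^2\,\mathbb 1\{|x_t|<1/4\}\le32\sum_{j\ge0}\gamma(j)^2<\infty.$$

By Theorem 7, $|x_t|$ converges and $\sum\gamma_t|x_t|^2<\infty$ almost surely. Since $s_t\le s_1+t$, we have $\sum\gamma_t=\infty$. Hence $x_t\to0$.

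Up to a null set, ties occur only between $(\pm1,0)$ and $(0,-1)$. So $\nu$ gives mass $1/8$ to each of $(1,-1)$ and $(-1,-1)$, and

$$g(z)=E_0+\tfrac18\,\mathbb 1\{\lambda_2z_2>\lambda_1z_1\}+\tfrac18\,\mathbb 1\{\lambda_2z_2>-\lambda_1z_1\}.$$

Thus A5 holds, with $g_1=E_0+1/8$ and $g_2=E_0+1/4$. Theorem 2 gives (a) and (b). As $\lambda_2$ runs over $(\lambda_1,\,E_0/2+1/8)$, the index $\alpha$ runs over $(0,\infty)$. ∎

## 4 Some standard results

In Theorems 4 and 5, $b$ is a Borel vector field of at most linear growth, $g$ is a Borel function lying between two positive constants, and

$$\mathcal A=g^{-1}\big(\tfrac12\Delta_\Sigma+b\cdot\nabla\big).$$

Equation (9) corresponds to $b(y)=g(y)y/2-Hy$.

**Theorem 4** (Girsanov transformation and time change; [13], Chapters 6 and 10). *The martingale problem for $\mathcal A$ is well posed. Its solutions form a strong Markov family with a measurable transition function.*

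**Theorem 5** (Krylov and Safonov [9]). *Let $Y$ be the diffusion generated by $\mathcal A$, let $R>0$, and put $Q=(0,1)\times\{|y|<2R\}$. There is $\delta>0$ with the following property. For every compact $\Gamma\subset Q$ of volume at least $|Q|/3$, and every starting point with $|y|\le R$, the path $(\ell,Y(\ell))$ hits $\Gamma$ with probability at least $\delta$.*

**Theorem 6** (Calderón–Zygmund estimate, [5], Theorem 9.9, with Weyl's lemma). *Let $1<q<\infty$, let $f$ be locally bounded, and let $\Delta_\Sigma f=h_0+\operatorname{div}h$ in distributions, with $h_0,h\in L^q_{\rm loc}$. Then $f\in W^{1,q}_{\rm loc}$. If $h=0$, then $f\in W^{2,q}_{\rm loc}$.*

**Theorem 7** (Robbins and Siegmund [12]). *Let $V_t,A_t,B_t$ be nonnegative and adapted, with $\mathrm E[V_{t+1}\mid\mathcal F_t]\le V_t-A_t+B_t$ and $\sum B_t<\infty$ almost surely. Then, almost surely, $V_t$ converges and $\sum A_t<\infty$.*

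**Lemma 10** ([4]; Lemma 8 of [2]). *If a random sequence $\delta_t$ tends to $0$ almost surely, there is a deterministic sequence $\epsilon_t\downarrow0$ such that $\delta_t/\epsilon_t\to0$ almost surely.*

**Lemma 11** (support theorem). *On a bounded time interval, let $dX=b\,dr+h\,dW$ with progressively measurable coefficients. Suppose that $h$ is a scalar in $[1/K,K]$ and $|b|\le K(1+|X|)$. Conditionally on the past at the initial time, the final value of $X$ lies in any given nonempty open set with positive probability.*

*Proof.* Let $\psi$ be a linear path from the initial point to a point of the open set. By Girsanov's theorem, under an equivalent measure the drift equals $\psi'$ until $X$ leaves a thin tube around $\psi$. Up to that time, $X-\psi$ is a Brownian motion run with a bounded clock. It stays in a small ball with positive probability. ∎

## Bibliography

[1] Y. Bakhtin, H.-B. Chen and Z. Pajor-Gyulai. Rare transitions in noisy heteroclinic networks. arXiv:2205.00326.

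[2] P. Cruz. Almost sure convergence and asymptotical normality of a generalization of Kesten's stochastic approximation algorithm for multidimensional case. arXiv:1105.5231.

[3] J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Ann. Appl. Probab.* 5 (1995), 49–77.

[4] B. Delyon and A. Juditsky. Accelerated stochastic approximation. *SIAM J. Optim.* 3 (1993), 868–881.

[5] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, 1983.

[6] M. Gürbüzbalaban, U. Şimşekli and L. Zhu. The heavy-tail phenomenon in SGD. *Proc. ICML*, 2021.

[7] L. Hodgkinson and M. W. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. *Proc. ICML*, 2021.

[8] H. Kesten. Accelerated stochastic approximation. *Ann. Math. Statist.* 29 (1958), 41–59.

[9] N. V. Krylov and M. V. Safonov. An estimate of the probability that a diffusion process hits a set of positive measure. *Soviet Math. Dokl.* 20 (1979), 253–255.

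[10] A. Plakhov and P. Cruz. A stochastic approximation algorithm with step size adaptation. *J. Math. Sci.* 120 (2004), 964–973.

[11] H. Renlund. Limit theorems for stochastic approximation algorithms. arXiv:1102.4741.

[12] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, Academic Press, 1971, 233–257.

[13] D. W. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.
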